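# Subquadratic Evaluation and Feature Maps for Normalized Local Alignment Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local alignment kernel compares two strings by summing the weights of all their gapped alignments. Dynamic programming needs order $L^2$ time for strings of length $L$, and existing fast feature maps avoid this cost by changing the kernel. We show that the kernel itself can be approximated in strongly subquadratic time on every input. Fix an affine gap penalty and a finite score matrix whose diagonal is positive and whose entrywise exponential is positive definite. The normalized kernel can then be computed to additive error $\varepsilon$ with $O(L^{2-\delta}\sqrt{\log(L/\varepsilon)})$ operations, where $\delta>0$ depends on the parameters. We obtain $\delta=1/2$ under an explicit condition, which covers log-odds scores with a positive gap extension penalty. This yields landmark-based feature maps with a spectral guarantee. Assuming the strong exponential time hypothesis, the exponent $3/2$ is optimal at inverse-polynomial error, even on binary strings, when one score is part of the input.

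## I. Introduction

Strings that share an ancestor or a source typically differ by substitutions, insertions and deletions, so alignment is the natural way to compare them. The *local alignment kernel (LAK)* of Saigo et al. [1] makes this comparison available to kernel methods. It replaces the best alignment score by a sum over all alignments, which is positive semidefinite (PSD).

Building a kernel matrix for $N$ strings of length $L$ costs $O(N^2L^2)$. Tabei, Yamanishi and Pagh [2] posed the problem of removing this bottleneck by feature maps. Their method, SFMEDM, applies random Fourier features to an embedding of edit distance with moves. It scales well, but its guarantee concerns a Laplacian kernel on the embedded vectors and says nothing about LAK.

Landmark methods reduce the dependence on $N$ for any kernel. The factor $L^2$ looks harder to remove, because computing a best alignment needs essentially quadratic time under the strong exponential time hypothesis (SETH) [11]–[13].

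**Table I.** Time to build a kernel matrix or $D$-dimensional features, and to classify one string. Here $d$ is the embedding dimension of [2]. The last row assumes conditions (A) and (P) of Section III.

| Method | Relation to LAK | Construction | Prediction |
|---|---|---|---|
| LAK [1] | exact | $O(N^2L^2)$ | $O(NL^2)$ |
| D2KE [3] | different kernel | $O(NDL^2)$ | $O(DL^2)$ |
| SFMEDM [2] | different kernel | $O(NL+dDN)$ | $O(L+dD)$ |
| This paper | spectral approximation of the normalized matrix | $\tilde O(NDL^{3/2}+ND^2)$ | $\tilde O(DL^{3/2})$ |

*Contribution.* We prove that positive definiteness confines alignments to a narrow band. The proof has three steps: (i) the feature vector of a string is an eigenvector of a local rewriting operator, with eigenvalue determined by the length of the string; (ii) such eigenvectors are almost orthogonal when their eigenvalues are far apart; (iii) alignments that stray from the diagonal therefore carry negligible weight. For LAK with positive self-scores, and for its global variant, this gives the following results.

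1. **Subquadratic evaluation.** Every positive definite matrix of positive substitution weights, with any affine gap penalty, has a normalized kernel that can be approximated additively in strongly subquadratic time (Theorem 3). Nothing is assumed about the strings.
2. **Exponent 3/2.** Under condition (A), the time is $\tilde O(L^{3/2})$ and the working space is $\tilde O(\sqrt L)$ at any inverse-polynomial error.
3. **Feature maps.** The same savings apply to landmark-based feature maps (Corollary 1).
4. **Optimality.** Under SETH, no smaller exponent is possible at this precision uniformly over the kernels satisfying (A), even on binary strings (Theorem 4).

## II. Related Work

Saigo et al. [1] gave the quadratic algorithm for LAK. The global alignment kernel of Cuturi et al. [5] repeats letters instead of inserting gaps, and we do not treat it here. The feature maps of [2]–[4] define new kernels from string distances. Recurrent kernel networks [8] approximate sums over subsequences of a prescribed length. The tensor representation of alignment sums that we use is standard [7], [8].

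Restricting dynamic programming to a band goes back to Sakoe and Chiba [9]. Ukkonen [10] showed that a band of width equal to the edit distance suffices for computing that distance. Cuturi [6] built a band into the definition of a kernel. Our contribution is a worst-case error bound relative to the unrestricted kernel.

Edit distance now has fast approximation schemes [14], [15]. These approximate an optimal score, which corresponds to the logarithm of one term of the kernel, and do not give the kernel value. We know of no earlier strongly subquadratic approximation of normalized LAK with a worst-case guarantee.

The commutator estimates in Section IV adapt a standard technique for quantum spin systems [16], [17] to operators that change the number of tensor factors. Landmark selection is taken from Musco and Musco [18].

## III. Local Alignment Kernels

Let $\kappa:\Sigma\times\Sigma\to[0,\infty)$ be a PSD kernel on letters. In [1], it is the entrywise exponential of a scaled score matrix. An affine gap penalty gives a gap of length $g$ the weight
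$$\gamma(0)=1,\qquad \gamma(g)=o\,r^g\quad(g\ge1),$$
where $0<o,r\le1$ account for opening and extending the gap.

An *alignment* of $x$ and $y$ is a sequence of matches $(i_1,j_1),\dots,(i_n,j_n)$, with $n\ge0$, that increases strictly in both coordinates. Its weight is
$$\prod_{p=1}^{n}\kappa(x_{i_p},y_{j_p})\prod_{p=1}^{n-1}\gamma(i_{p+1}-i_p-1)\,\gamma(j_{p+1}-j_p-1).$$
The kernel $K_{LA}(x,y)$ is the sum of these weights.

The global, or Needleman–Wunsch, variant $K_{NW}$ also charges the end gaps. For it, we add *virtual matches* $(0,0)$ and $(|x|+1,|y|+1)$ and let the second product run from $0$ to $n$.

Both kernels are PSD, because the gap weights split into a factor for $x$ and a factor for $y$. The same is true if only the initial end gap is charged. For either kernel $K$, the normalized kernel is
$$k(x,y)=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}}\in[0,1].$$

We use the following conditions.

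- **(A)** The kernel $\kappa(a,b)-c$ is PSD for a constant $c>r^2$. If $o=1$, any $c>0$ is allowed. The alphabet may be infinite.
- **(B)** The alphabet is finite, and the matrix $\kappa$ is nonsingular with positive entries. The gap parameters are arbitrary.
- **(P)** There is $\nu>1$ with $\kappa(a,a)\ge\nu$ for all letters $a$.

The upper bounds need either (A) or (B). For $K_{LA}$ they also need (P), which says that self-scores are positive.

Condition (A) holds for every PSD odds matrix $\kappa(a,b)=P(a,b)/(p(a)p(b))$ and every $r<1$, where $P$ is a symmetric joint distribution with marginal $p$. Indeed, write $\kappa(a,b)=\langle\psi_a,\psi_b\rangle$ and $e=\sum_b p(b)\psi_b$. Then $\langle e,\psi_a\rangle=\|e\|^2=1$, so $\kappa(a,b)-1=\langle\psi_a-e,\psi_b-e\rangle$.

All strings below have length at most $L$, where $L\ge2$. In the upper bounds, $C$ denotes a constant that depends only on the kernel and may change between occurrences. Under (A), it depends only on $o,r,c$ and, for $K_{LA}$, on $\nu$.

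## IV. Almost Orthogonal Eigenvectors

This section proves a general inequality that does not mention strings.

### A. Local operators

Let $H$ be a finite-dimensional real Hilbert space, and let $\mathcal F=\bigoplus_{n\ge0}H^{\otimes n}$ be the orthogonal sum with finitely many nonzero components. A vector has *degree at most $\Lambda$* if its components with $n>\Lambda$ vanish.

A *rule* is a linear map $a:H^{\otimes i}\to H^{\otimes j}$ with $i,j\ge1$. Its size is $|a|=i+j$. Applying it at every position defines an operator $\hat a$ on $\mathcal F$:
$$\hat a\big|_{H^{\otimes n}}=\sum_{p=0}^{n-i}1^{\otimes p}\otimes a\otimes1^{\otimes(n-i-p)} .$$
A *local operator* is a finite sum $A=\sum\hat a$. For a given such representation, put
$$|A|_\mu=\sum\|a\|e^{\mu|a|}.$$
The adjoint $A^*=\sum\widehat{a^*}$ is local, and $|A^*|_\mu=|A|_\mu$.

**Lemma 1.** Let $B_0,\dots,B_q$ be local operators and let $0<\theta\le\mu$.

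(a) If $v$ has degree at most $\Lambda$, then
$$\|B_q\cdots B_1v\|\le q!\,\theta^{-q}e^{\theta\Lambda}\|v\|\prod_{i=1}^q|B_i|_\mu .$$

(b) The commutator $[B_q,[\dots,[B_1,B_0]\dots]]$ is local, with $|\cdot|_\mu$ at most $q!\,\mu^{-q}\prod_{i=0}^q|B_i|_{2\mu}$.

*Proof.* By multilinearity, assume that each $B_i=\hat a_i$ is a single rule. Let $S$ be the total size of the rules involved.

(a) On vectors of degree at most $n$, the norm of $\hat a$ is at most $n\|a\|$. All intermediate degrees are at most $\Lambda+S$. Now use $(\Lambda+S)^q\le q!\,\theta^{-q}e^{\theta(\Lambda+S)}$.

(b) Let $a:H^{\otimes i}\to H^{\otimes j}$ and $b:H^{\otimes i'}\to H^{\otimes j'}$. Consider a term of $\hat a\hat b$ in which the input of $a$ is disjoint from the output of $b$. It applies the two rules to disjoint intervals of the original tensor, and it cancels against the same term of $\hat b\hat a$.

There are $i+j'-1$ overlapping relative placements in $\hat a\hat b$, and $i'+j-1$ in $\hat b\hat a$. Each defines a rule of norm at most $\|a\|\|b\|$ and size at most $|a|+|b|$. Thus the nested commutator consists of at most $S^q$ rules, each of norm at most $\prod\|a_i\|$ and size at most $S$. Use $S^q\le q!\,\mu^{-q}e^{\mu S}$. ∎

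### B. Concentration bounds

**Theorem 1.** Let $A$ be local with $|A|_{2\mu}\le\alpha$, where $\mu,\alpha>0$. Let $u,v$ have degree at most $\Lambda$, where $\Lambda\ge1$. If $Au=su$ and $Av=tv$, then
$$|\langle u,v\rangle|\le\sqrt2\,\exp\!\Big(-\frac{\mu(s-t)^2}{36\alpha^2\Lambda}\Big)\|u\|\|v\| .$$

*Proof.* Assume that $u,v\ne0$ and $s>t$. Consider the formal power series
$$M(\lambda)=e^{\lambda A^*}e^{-\lambda A}=\sum_m\lambda^mM_m,\qquad Q(\lambda)=M(\lambda)^*M(\lambda)=\sum_m\lambda^mQ_m .$$
Fix $0<\lambda\le\mu/(6\alpha)$. Lemma 1(a) gives $\|M_mv\|\le(2\alpha/\mu)^me^{\mu\Lambda}\|v\|$. Hence $M(\lambda)v$ converges absolutely in the completion of $\mathcal F$, and
$$\|M(\lambda)v\|^2=\sum_m\lambda^m\langle v,Q_mv\rangle .$$
The eigenvector equations give, term by term,
$$\langle u,M(\lambda)v\rangle=e^{\lambda(s-t)}\langle u,v\rangle .\tag{1}$$

We next show that the growth of $\|M(\lambda)v\|$ is only of second order in $\lambda$. Write $Q=e^{\lambda B_1}e^{\lambda B_2}e^{\lambda B_3}e^{\lambda B_4}$ with $(B_1,\dots,B_4)=(-A^*,A,A^*,-A)$. Then $Q'=RQ$, where
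$$R(\lambda)=\sum_{i=1}^4e^{\lambda\,\mathrm{ad}B_1}\cdots e^{\lambda\,\mathrm{ad}B_{i-1}}B_i=\sum_q\lambda^qR_q$$
and $\mathrm{ad}B=[B,\cdot]$. The constant term is $R_0=\sum_iB_i=0$. Lemma 1(b) and the multinomial theorem give $|R_q|_\mu\le3\alpha(3\alpha/\mu)^q$ for $q\ge1$. Put $\theta=18\alpha^2\lambda^2/\mu$, which is at most $\mu$. Then
$$\int_0^\lambda\sum_{q\ge1}|R_q|_\mu z^q\,dz\le\frac{9\alpha^2\lambda^2}{\mu}=\frac\theta2 .$$

As a formal series, the solution of $Q'=RQ$ with $Q(0)=1$ is
$$Q(\lambda)=\sum_{n\ge0}\int_{\lambda\ge z_1\ge\dots\ge z_n\ge0}R(z_1)\cdots R(z_n)\,dz .$$
Apply Lemma 1(a) to each product of $n$ coefficients of $R$. Its factor $n!$ cancels the factor $1/n!$ from the ordered domain of integration. Therefore
$$\sum_m\lambda^m\|Q_mv\|\le e^{\theta\Lambda}\|v\|\sum_{n\ge0}2^{-n}=2e^{\theta\Lambda}\|v\| .$$
Together with (1), this gives
$$|\langle u,v\rangle|\le\sqrt2\exp\!\big(-\lambda(s-t)+9\alpha^2\lambda^2\Lambda/\mu\big)\|u\|\|v\| .$$
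Choose $\lambda=\mu(s-t)/(18\alpha^2\Lambda)$. This value is admissible because $|s|,|t|\le\alpha\Lambda$. ∎

## V. Scalable Local Alignment Kernels

### A. An operator that measures length

**Lemma 2.** Under (A), put $V=L$. Under (B), put $V=L^{2-2\delta}$ for a suitable $\delta\in(0,1/4]$ depending on the kernel. Then
$$K_{NW}(x,y)\le C\exp\!\Big(-\frac{(|x|-|y|)^2}{CV}\Big)\sqrt{K_{NW}(x,x)K_{NW}(y,y)} .$$

*Proof.* Replacing $(\kappa,r)$ by $(\kappa/r^2,1)$ multiplies $K_{NW}(x,y)$ by $r^{-|x|-|y|}$, which preserves the claim. So assume $r=1$. We treat (A) here and (B) in the appendix.

Since $\kappa-c$ is PSD, there are vectors $\psi_a$ and $e$ with
$$\langle\psi_a,\psi_b\rangle=\kappa(a,b),\qquad\langle e,\psi_a\rangle=1,\qquad\|e\|=c^{-1/2}.$$
For example, prepend the coordinate $\sqrt c$ to feature vectors for $\kappa-c$. Only the letters of $x$ and $y$ matter, so these vectors lie in a finite-dimensional space $H$. Fix a unit vector $\#\in H$ as an end marker.

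A set $I=\{i_1<\dots<i_n\}$ of positions in $x$ has *steps* $d_p=i_{p+1}-i_p$ for $0\le p\le n$, where $i_0=0$ and $i_{n+1}=|x|+1$. Put $t_d=\gamma(d-1)$ and
$$\Phi(x)=\sum_It_{d_0}\cdots t_{d_n}\;\#\otimes\psi_{x_{i_1}}\otimes\dots\otimes\psi_{x_{i_n}}\otimes\# .\tag{2}$$
Then $K_{NW}(x,y)=\langle\Phi(x),\Phi(y)\rangle$.

The generating function of the step weights is
$$T(z)=\sum_{d\ge1}t_dz^d=z+\frac{oz^2}{1-z}.$$
We claim that, as power series,
$$zT'(z)=h(T(z)),\qquad h(\tau)=\frac{S(\tau)(S(\tau)+\tau-1)}{2o},\qquad S(\tau)=\sqrt{(1-\tau)^2+4o\tau},\tag{3}$$
with $S(0)=1$. To see this, put $Y=z/(1-z)$. Then $oY^2+(1-T)Y-T=0$, so $S(T)=2oY+1-T$. Differentiating the quadratic equation gives $S(T)Y'=(1+Y)T'$. Since $zY'=Y(1+Y)$, we obtain $zT'=S(T)Y$, which is (3).

Write $h(\tau)=\sum_{m\ge1}h_m\tau^m$ and $e^*=\langle e,\cdot\rangle$. Define
$$A=\sum_{m=0}^Lh_{m+1}\hat a_m,\qquad a_m=1\otimes(e^*)^{\otimes m}\otimes1 .$$
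Applied to a term of (2), the rule $a_m$ erases $m$ consecutive elements of $I$ and merges $m+1$ steps into one. The total weight of all ways to obtain a given step of length $d$ is $[z^d]T^{m+1}$.

Group the terms of $A\Phi(x)$ by the resulting set and its merged step. By (3), the weight $t_d$ of that step is replaced by $[z^d]h(T)=d\,t_d$. The steps of every set sum to $|x|+1$. Hence
$$A\Phi(x)=(|x|+1)\Phi(x),\tag{4}$$
and the same holds for $y$.

Finally,
$$|A|_{2\mu}\le\sum_{m\ge0}|h_{m+1}|\,c^{-m/2}e^{2\mu(m+4)} .$$
If $o=1$, then $h(\tau)=\tau+\tau^2$ and the sum is finite. Otherwise $c>1$. The zeros of $(1-\tau)^2+4o\tau$ lie on the unit circle, so $h$ is analytic in the unit disk, and the sum converges for a small constant $\mu>0$. Apply Theorem 1 with $\Lambda=L+2$. ∎

### B. Confinement to a band

For an integer $w\ge1$, let $K^{(w)}$ be the sum over alignments whose matches all satisfy $|i-j|\le w$. For $K_{NW}$, this includes the virtual matches.

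**Theorem 2.** Assume (A) or (B), with $V$ as in Lemma 2. Let $K=K_{NW}$, or let $K=K_{LA}$ and assume (P). Then
$$0\le K(x,y)-K^{(w)}(x,y)\le\xi(w)\sqrt{K(x,x)K(y,y)},\qquad\xi(w)=CL^4e^{-w^2/(CV)} .$$

*Proof.* All weights are nonnegative, so the lower bound holds and we may use union bounds. We may assume $w<L$.

For $K_{NW}$, the alignments containing a match $(s,t)$ have total weight
$$K_{NW}(x_{<s},y_{<t})\,\kappa(x_s,y_t)\,K_{NW}(x_{>s},y_{>t}).$$
Apply Lemma 2 to the first factor and Cauchy–Schwarz to the others. This gives the bound $Ce^{-(s-t)^2/(CV)}\sqrt{U_xU_y}$. Here $U_x\le K(x,x)$ is the weight of the self-alignments of $x$ containing $(s,s)$, and $U_y$ is defined likewise using $(t,t)$. Sum over $|s-t|>w$. If the last virtual match is outside the band, Lemma 2 applies directly.

For $K_{LA}$, fix the first match $(i,j)$ and a later match $(s,t)$. The alignments with these matches have total weight
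$$\kappa(x_i,y_j)\,K_{NW}(x_{i+1..s-1},y_{j+1..t-1})\,\kappa(x_s,y_t)\,K^{\to}(x_{>s},y_{>t}),$$
where the PSD kernel $K^\to$ charges the initial end gap but not the final one. As before, this is at most
$$C\exp\!\Big(-\frac{((s-t)-(i-j))^2}{CV}\Big)\sqrt{U_xU_y}.$$
Now $U_x$ is the weight of the self-alignments that start at $(i,i)$ and contain $(s,s)$. The same bound holds for $(s,t)=(i,j)$, by Cauchy–Schwarz alone.

Prepending the matches $(1,1),\dots,(i-1,i-1)$ is injective and multiplies weights by at least $\nu^{i-1}$. Thus $U_x\le\nu^{1-i}K(x,x)$, and
$$\sqrt{U_xU_y}\le\nu^{-|i-j|/2}\sqrt{K(x,x)K(y,y)} .$$
If $|s-t|>w$, then $|i-j|\ge w/2$ or $|(s-t)-(i-j)|\ge w/2$. Since $w\le L\le V$, either case supplies a factor $e^{-w^2/(CV)}$. Sum over the at most $L^4$ choices of $(i,j,s,t)$. ∎

### C. Evaluation

Let $M(i,j)$ be the weight of the partial alignments in the band that end with the match $(i,j)$. It is zero outside the band. Define
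$$R(i,j)=\sum_{j'\le j}r^{j-j'}M(i,j'),\qquad E(i,j)=\sum_{i'\le i}r^{i-i'}M(i',j),$$
$$P(i,j)=\sum_{i'\le i,\;j'\le j}r^{i-i'+j-j'}M(i',j').$$
Since $\gamma(g)=or^g+(1-o)[g=0]$, the quantity $F(i,j)$ in Algorithm 1 equals $\sum_{i'\le i,\,j'\le j}M(i',j')\gamma(i-i')\gamma(j-j')$. Hence the algorithm computes $K^{(w)}$ exactly.

**Algorithm 1.** Banded evaluation. Here $\ell=1$ for $K_{LA}$ and $\ell=0$ for $K_{NW}$. Unassigned entries are zero.

```
for i = 0..|x|, for j = max(0,i-w)..min(|y|,i+w):
    if i = j = 0:       M(i,j) = 1 - ℓ
    if i > 0 and j > 0: M(i,j) = κ(x_i,y_j) (ℓ + F(i-1,j-1))
    R(i,j) = M(i,j) + r R(i,j-1)
    E(i,j) = M(i,j) + r E(i-1,j)
    if j ≤ i: P(i,j) = R(i,j) + r P(i-1,j)
    else:     P(i,j) = E(i,j) + r P(i,j-1)
    F(i,j) = o² P(i,j) + o(1-o)(R(i,j) + E(i,j)) + (1-o)² M(i,j)
return 1 + Σ M(i,j) if ℓ = 1, and F(|x|,|y|) otherwise
```

**Theorem 3.** Under the assumptions of Theorem 2, for $0<\varepsilon<1$, the value $k(x,y)$ can be computed deterministically to additive error $\varepsilon$ with
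$$O\big(L\sqrt{V\log(L/\varepsilon)}\big)$$
arithmetic operations and evaluations of $\kappa$. The working space is $O(\sqrt{V\log(L/\varepsilon)})$ numbers. If $k(x,y)>0$, then $K(x,y)$ can be computed to *relative* error $\varepsilon$ within the same bounds, with $\varepsilon$ replaced by $\varepsilon k(x,y)$.

*Proof.* Algorithm 1 uses $O(Lw)$ operations and stores two rows of the band. Run it on $(x,y)$, $(x,x)$ and $(y,y)$, and normalize to obtain $\hat k$. If $\xi=\xi(w)\le1/2$, Theorem 2 gives
$$k-\xi\le\hat k\le k/(1-\xi),$$
so $|\hat k-k|\le2\xi$. Choose $w$ with $\xi\le\varepsilon/2$.

For relative error, double $w$ until $w\ge L$ or $\xi\le\min(1/2,\varepsilon\hat k/2)$. At that point $K-K^{(w)}\le\varepsilon K^{(w)}$. The process stops at the latest when $\xi\le\varepsilon k/4$. ∎

The recurrences only add and multiply nonnegative numbers, so floating-point numbers with $O(\log(L/\varepsilon))$ significant bits suffice.

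### D. Feature maps

For a PSD matrix $G$ of order $N$, put $d_\lambda(G)=2+\mathrm{tr}\,G(G+\lambda I)^{-1}$. The algorithm of Musco and Musco [18] has the following guarantee with probability at least $0.9$. For some $D=O(d_\lambda\log d_\lambda)$, it selects at most $D$ landmark columns, using $O(ND)$ entries of $G$ and $O(ND^2)$ further operations. The resulting Nyström factor $Z$ satisfies $0\preceq G-ZZ^\top\preceq\lambda I$.

**Corollary 1.** Under the assumptions of Theorem 2, let $G$ be the normalized kernel matrix of $N$ strings, and let $0<\lambda\le N$. With probability at least $0.9$, we obtain features $Z$ of dimension at most $D=O(d_\lambda(G)\log d_\lambda(G))$ with $\|G-ZZ^\top\|\le\lambda$, using
$$O\big(NDL\sqrt{V\log(LN^2/\lambda)}+ND^2\big)$$
operations.

*Proof.* Let $\hat G$ be the symmetric matrix of estimates from Theorem 3 with $\varepsilon=\lambda/(2N^2)$, computed on demand. Then $G'=\hat G+N\varepsilon I$ satisfies $G\preceq G'\preceq G+(\lambda/N)I$. Thus $G'$ is PSD and $d_\lambda(G')\le d_\lambda(G)+1$. Applying [18] to $G'$ gives $-(\lambda/N)I\preceq G-ZZ^\top\preceq\lambda I$. ∎

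A linear classifier on these features is applied to a new string by evaluating the kernel against the landmarks.

## VI. A Matching Lower Bound

Take $\Sigma=\{0,1\}$, $o=r=1$ and $\kappa_\eta(a,b)=1+\eta ab$ for $0\le\eta\le1$. Here $K_{LA}=K_{NW}$, and (A) holds with $c=1$. Theorem 3 therefore gives time $\tilde O(L^{3/2})$ at inverse-polynomial error, uniformly in $\eta$.

**Theorem 4.** Assume SETH for randomized algorithms. For every $\delta\in(0,1/2)$ there is an integer $C$ for which the following problem has no bounded-error $O(L^{3/2-\delta})$-time algorithm: given $x,y\in\{0,1\}^L$ and a multiple $\eta\in[0,1]$ of $L^{-C}$, compute $k(x,y)$ to additive error $L^{-C}$.

*Proof.* In the orthogonal vectors problem, we are given $u^0,\dots,u^{n-1}$ and $v^0,\dots,v^{n-1}$ in $\{0,1\}^d$ and must decide whether some $u^a$ is orthogonal to some $v^{a'}$. Under SETH, there is a constant $c_0\ge1$ such that this cannot be done in time $O(n^{2-\delta/2})$ for $d=\lceil c_0\log_2n\rceil$ [19], [20].

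We choose a large constant $q\ge3$ below and put $C=4q^2+4q$. Suppose that the excluded algorithm exists, and let $n$ be large.

*Step 1: extracting one coefficient.* A set $Z\subseteq[L]$ of size $q$ leaves gaps of lengths $g_0,\dots,g_q$, including the two end gaps. Define a function on $[-\pi,\pi]^{q+1}$ by
$$f_Z=\prod_{i=0}^q\beta(\theta_i)^{g_i},\qquad\beta(\theta)=\frac{1+e^{\mathrm i\theta}}2 .$$
With respect to the uniform probability measure,
$$\langle f_Z,f_{Z'}\rangle=\prod_{i=0}^qb(g_i,g_i'),\qquad b(s,t)=2^{-s-t}\binom{s+t}s .$$
Let $\Psi(x)$ be the sum of $f_Z$ over all $q$-subsets of the ones of $x$. Then $\|\Psi(x)\|\le L^q$.

Two strings of lengths $s$ and $t$ have $\binom{s+t}s$ alignments. Expanding each match weight $1+\eta ab$ therefore gives
$$4^{-L}K(x,y)=\sum_j\varphi_j\eta^j,\qquad0\le\varphi_j\le L^{2j},\qquad\varphi_q=4^{-q}\langle\Psi(x),\Psi(y)\rangle .$$
Since $K(x,0^L)=\binom{2L}L$ for every $x$,
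$$4^{-L}K(x,y)=\frac{b(L,L)\,k(x,y)}{k(x,0^L)\,k(y,0^L)} .$$
For $\eta\le1/L$, we have $K(x,x)\le e\binom{2L}L$, so the denominator is at least $1/e$. Three calls thus give $4^{-L}K(x,y)$ to error $O(L^{-C})$.

Evaluate at $\eta=0,\eta_0,\dots,q\eta_0$, where $\eta_0=L^{-4q-2}$. The $q$-th forward difference, divided by $q!\,\eta_0^q$, gives $\varphi_q$ with error $O(L^{2q+2}\eta_0+L^{-C}\eta_0^{-q})$. Hence $O(1)$ calls determine $\langle\Psi(x),\Psi(y)\rangle$ to error $O(L^{-2q})$.

*Step 2: the strings.* Split the coordinates into blocks numbered $2,\dots,q-1$, each padded with zeros to $\ell=\lceil d/(q-2)\rceil$ bits. Identify blocks with integers in $[0,2^\ell)$. Put
$$W=q2^\ell,\qquad g=W^{12},\qquad L=3ng,\qquad B_a=(n+a)g .$$
A vector $u$ with blocks $u_j$ determines the offsets
$$P_1(u)=0,\qquad P_j(u)=W^2\big((j-1)2^\ell+u_j\big)\quad(1<j<q),\qquad P_q(u)=W^3 .$$

For each $a$, the string $y$ has ones at $B_a$, at $B_a+W^3$, and at $B_a+W^2((j-1)2^\ell+z)$ for all $1<j<q$ and all blocks $z$ orthogonal to $v^a_j$. Its other letters are zero.

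For $U\subseteq[q]$ and a vector $p$ of bounded nonnegative integers, let $x^{U,p}$ have its ones at
$$B_a+P_j(u^a)+p_jW^4\qquad(0\le a<n,\ j\in U).$$
These positions are distinct, and their offsets from $B_a$ are at most $W^5$.

Since $W=\Theta(n^{c_0/(q-2)})$, there is a constant $m$ with $W^{2m}\ge L^{4q}$. Define coefficients $\omega_p$ by the polynomial identity
$$\sum_p\omega_p\tau_1^{p_1}\cdots\tau_q^{p_q}=\prod_{\emptyset\ne S\subseteq\{2,\dots,q\}}\Big(1-\prod_{j\in S}\tau_j\Big)^m .\tag{5}$$
There are $O(1)$ nonzero coefficients. All have $p_1=0$, and $\omega_0=1$.

By inclusion–exclusion,
$$X:=\sum_p\omega_p\sum_{U\subseteq[q]}(-1)^{q-|U|}\Psi(x^{U,p})=\sum_{\mathbf a\in\{0,\dots,n-1\}^q}\ \sum_p\omega_pf_{Z(\mathbf a,p)},$$
where $Z(\mathbf a,p)=\{B_{a_j}+P_j(u^{a_j})+p_jW^4:j\in[q]\}$. Step 1 computes $\langle X,\Psi(y)\rangle$ to error $O(L^{-2q})$ with $O(1)$ calls.

*Step 3: tuples that mix different vectors cancel.* Suppose that $\mathbf a$ takes a value $a^*\ne a_1$, and let $S=\{j:a_j=a^*\}$. The points indexed by $S$ are consecutive in $Z(\mathbf a,p)$, and the gaps on both sides of them have length at least $g/2$. Shifting these points by $\sigma=W^4$ changes only those two gaps.

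Expand all factors of (5) except the one for $S$. This writes $\sum_p\omega_pf_{Z(\mathbf a,p)}$ as a sum of $O(1)$ terms, each a bounded function times
$$\beta(\theta)^s\beta(\theta')^t\big(\beta(\theta')^\sigma-\beta(\theta)^\sigma\big)^m,\qquad s,t\ge g/2 .$$
We have $|\beta(\theta)|\le e^{-\theta^2/8}$ and $|\beta(\theta)^\sigma-1|\le\sigma|\theta|/2$. The displayed expression is therefore $O((\sigma/\sqrt g)^m)=O(W^{-2m})$ uniformly. All nonconstant tuples together contribute $O(n^qW^{-2m}L^q)=O(L^{-2q})$ to $\langle X,\Psi(y)\rangle$.

*Step 4: the remaining terms detect orthogonality.* Let $\mathbf a=(a,\dots,a)$ and $Z=Z(\mathbf a,p)$. Let $Z'$ be a $q$-subset of the ones of $y$. Consider the distances between consecutive points.

- In $Z'$, each is either a multiple of $W^2$ not exceeding $W^3$, or at least $g/2$.
- If $p\ne0$, some distance in $Z$ lies in $[W^4/2,W^5]$, because $p_1=0$.
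- If $p=0$, all distances in $Z$ are multiples of $W^2$ not exceeding $W^3$.

Hoeffding's inequality gives $b(s,t)\le\exp(-(s-t)^2/(2(s+t)))$ for $s\ne t$. Hence $\langle f_Z,f_{Z'}\rangle\le e^{-W/4}$ unless $p=0$ and $Z'$ is a translate of $Z$. These small terms have total size $O(nL^qe^{-W/4})$, which is negligible.

Write $Z_a=Z(\mathbf a,0)$. A translate of $Z_a$ among the ones of $y$ has span $W^3$, so it begins at some $B_{a'}$. By construction, it is present exactly when $u^a$ and $v^{a'}$ are orthogonal. Therefore
$$\langle X,\Psi(y)\rangle=\sum_{u^a\perp v^{a'}}\langle f_{Z_a},f_{Z_a+(a'-a)g}\rangle+O(L^{-2q}).$$

Every summand is nonnegative. If $|a-a'|\le\sqrt{n/g}$, then corresponding inner gaps are equal, and corresponding end gaps are $\Theta(L)$ and differ by at most $\sqrt L$. By Stirling's formula, that summand is $\Omega(L^{-(q+1)/2})$. Comparing with the threshold $L^{-q}$ thus accepts when such a nearby orthogonal pair exists, and rejects when no orthogonal pair exists.

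*Step 5: covering all pairs.* Take $q$ large enough that $g\le n$. Repeat the test after rotating the list of the $v^a$ by successive multiples of $\lfloor\sqrt{n/g}\rfloor$. Every pair is nearby in one of these $O(\sqrt L)$ rotations. Taking medians of $O(\log n)$ runs makes all calls correct with high probability.

The total time is $\tilde O(L^{2-\delta})$, where $L=O(n^{1+12c_0/(q-2)})$. For large $q$, this is $O(n^{2-\delta/2})$, a contradiction. ∎

## VII. Conclusion

Under the conditions of Section III, normalized LAK can be approximated in strongly subquadratic time without changing the kernel or restricting the strings. Under (A), a band of width $\tilde O(\sqrt L)$ suffices, and the resulting exponent $3/2$ is optimal for that class at inverse-polynomial error, assuming SETH.

Three limitations remain.

1. The relative-error bound becomes quadratic when the normalized kernel is exponentially small.
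2. The lower bound uses a score that depends on $L$. It does not exclude a faster algorithm for one fixed score matrix or for constant error.
3. Our feature maps use landmarks from the data. We do not obtain data-independent feature maps in subquadratic time.

## Appendix: Proof of Lemma 2 under (B)

As before, $r=1$. Since $\kappa$ is positive definite, $\kappa-c$ is PSD for some $c>0$, and we choose $\psi_a$, $e$ and $\#$ as in Section V-A. The series bounding $|A|_{2\mu}$ may now diverge. We replace $h$ by a polynomial and repair the error with an auxiliary letter.

Let $\kappa_0>0$ be the smallest entry of $\kappa$, and define $\rho>1$ by $\rho^6=1+o^2\kappa_0$. Summing over subsets of the diagonal shows that any two strings $X,Y$ of length $d-1$ satisfy
$$K_{NW}(X,Y)\ge o^2\rho^{6(d-1)} .\tag{6}$$

*Polynomial approximation.* The map $T$ is injective on the unit disk. Indeed,
$$T(z)-T(z')=(z-z')\Big(1-o+\frac o{(1-z)(1-z')}\Big),$$
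and a product of two numbers with positive real parts is never a nonpositive real. Thus $h=(zT')\circ T^{-1}$ is holomorphic near the closed Jordan domain $T(\{|z|\le1/\rho\})$.

The Bernstein–Walsh theorem [21] says that a function holomorphic near such a domain has polynomial approximations of degree at most $G$ with uniform error $C\vartheta^G$, for some $\vartheta<1$. Let $p(\tau)=\sum p_m\tau^m$ be such an approximation. Since $h(0)=0$, we may take $p(0)=0$. Cauchy's estimates give, uniformly in $G$,
$$|p_m|\le C^m,\qquad|E_d|\le C\vartheta^G\rho^d,\qquad\text{where }\sum_{d\ge1}E_dz^d=zT'(z)-p(T(z)).$$

*Marked steps.* Adjoin to $H$ an orthogonal unit vector $\diamond$, and let $\Pi$ be the projection onto the original space. Define $\tilde\Phi(x)$ as in (2), but sum also over two choices for each step of length $d$. A *plain* step has weight $t_d$. A *marked* step has weight $b_d=\rho^{2d}/\sqrt L$ and inserts $\diamond^{\otimes d}$ between its two neighboring tensor factors.

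Put $\tilde K(x,y)=\langle\tilde\Phi(x),\tilde\Phi(y)\rangle$. In a nonzero term, corresponding steps are either both plain, or both marked and of equal length. All terms are nonnegative, so $K_{NW}\le\tilde K$.

By (6), the weight $b_d^2$ of a marked pair is at most $\epsilon_d=C\rho^{-2d}/L$ times the kernel $K_{NW}$ of the two skipped substrings. Substitute this bound and expand those kernels. The result is a sum over ordinary alignments with some designated stretches, each carrying a factor $\epsilon_d$. A stretch is determined by its first match, possibly virtual, and its length $d$. Hence
$$K_{NW}\le\tilde K\le\Big(1+\sum_d\epsilon_d\Big)^{L+1}K_{NW}\le CK_{NW}.\tag{7}$$

*The operator.* Let $\tilde A$ be the local operator with the rules
$$p_{m+1}\,\Pi\otimes(e^*)^{\otimes m}\otimes\Pi\quad(0\le m<G),$$
$$\frac{E_d}{b_d}\,\Pi\otimes(\diamond^*)^{\otimes d}\otimes\Pi\quad(1\le d\le L+1),\qquad\text{and}\qquad1-\Pi .$$
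The first family merges consecutive plain steps, and the second turns a marked step into a plain one. Together they give a plain step of length $d$ the weight $[z^d]p(T)+E_d=d\,t_d$. The last rule counts the factors $\diamond$, so it gives a marked step the weight $d\,b_d$. As in (4),
$$\tilde A\tilde\Phi(x)=(|x|+1)\tilde\Phi(x).$$

Choose $\mu$ by $e^{2\mu}=\sqrt\rho$. The coefficient bounds give
$$|\tilde A|_{2\mu}\le C\big(C_1^G+\vartheta^G\sqrt L\big)$$
for a constant $C_1>1$. With $G=\lceil\log L/(4\log C_1)\rceil$, this is $O(L^{1/2-\delta})$ for some $\delta\in(0,1/4]$. The vectors $\tilde\Phi(x)$ have degree at most $2L+3$. Theorem 1 and (7) now prove Lemma 2 with $V=L^{2-2\delta}$. ∎
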